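\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\vs}{\overline{v}}
\newcommand{\vi}{\underline{v}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} #2\par\nopagebreak\smallskip}

\title{The exact scope of the pointwise Tauberian theorem for zero-sum stochastic games with finitely many states}
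\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a given state of a zero-sum stochastic game, the $n$-stage value $v_n$ and the discounted value $v_\lambda$ may converge to the same limit, converge to distinct limits, or fail to converge in one of three ways. We determine exactly which partitions of a finite state space into these five types occur in games with compact action sets and bounded, separately continuous payoffs and transitions. In this class, five states are necessary and sufficient for $v_n$ alone to converge at some state, six for $v_\lambda$ alone, and seven for the two limits to differ. We also solve the problem for noncompact action sets, when payoffs are bounded and the values satisfy the Shapley equations. The lower bounds strengthen Ziliotto's Tauberian theorem for games. For instance, in the compact case, if at every state except possibly one at least one of the two values converges, then both converge everywhere to the same limit.
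\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game (Shapley \cite{Sh}), two players with opposite interests jointly steer a state variable that they both observe. Let $v_n(k)$ be the value of the game which starts from state $k$ and averages the first $n$ payoffs, and let $v_\lambda(k)$ be the value of the $\lambda$-discounted game. With finitely many states and actions, the two families have a common limit as $n\to\infty$ and $\lambda\to0$ (Bewley and Kohlberg \cite{BK}). With compact action sets, both may diverge. Vigeral \cite{V} gave an example with four states, and observed that four is the minimum. Further examples are in Ziliotto \cite{Z13} and in Sorin and Vigeral \cite{SV15}.

Even so, the two families are tied to each other. Ziliotto \cite{Z} proved that if one of them converges uniformly in the state, then so does the other, to the same limit. The one-player case is due to Lehrer and Sorin \cite{LS}, and other models and evaluations are treated by Khlopin \cite{Kh} and Ziliotto \cite{Z18}. For a finite state space, the hypothesis is that one and the same family converges at every state. Convergence at a single state is not enough: \cite[Section 4]{Z} constructs a hidden stochastic game in which $v_n(k)$ and $v_\lambda(k)$ have distinct limits for some $k$. It also indicates a version with finitely many observed states and compact action sets, and variants in which only one limit exists. This leaves open how much of the hypothesis is needed, and how small a counterexample can be.

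We answer both questions for finite state spaces. Partition the states into five sets: $K_=$ (both families converge, to the same limit), $K_{\neq}$ (both converge, to distinct limits), $K_C$ (only the Ces\`aro value $v_n$ converges), $K_A$ (only the Abel value $v_\lambda$ converges), and $K_\emptyset$ (neither converges). We consider two classes of games. The first contains the games with bounded payoffs whose values satisfy the Shapley equations, and for it we put $\kappa=1$. The second is the subclass with compact action sets and separately continuous payoffs and transitions, and for it we put $\kappa=2$. Our main result, Theorem \ref{main}, is that a partition with $K_=\neq K$ occurs in the class if and only if
\[
|K_=|\ge2,\qquad |K_\emptyset|\ge\kappa,\qquad\text{and}\qquad
K_A\cup K_{\neq}=\emptyset\ \text{ or }\ |K_\emptyset|+|K_A|\ge2\kappa .
\]
The least number of states needed for each phenomenon is therefore as follows.
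\begin{center}
\begin{tabular}{l|cccc}
 & no limit & only $\lim v_n(k)$ & only $\lim v_\lambda(k)$ & distinct limits\\ \hline
compact games & 4 & 5 & 6 & 7\\
general games & 3 & 4 & 4 & 5
\end{tabular}
\end{center}
The first entry for compact games is Vigeral's. The entry below it has a counterpart for monotone homogeneous maps of $\R^3$, due to Gunawardena and Keane \cite{GK}. To our knowledge, the other six entries are new.

The condition $|K_=|\ge2$ comes from Kohlberg and Neyman \cite{KN,N}. The other two conditions are Tauberian theorems in their own right. The second says that the family which is assumed to converge may depend on the state, and that in a compact game one state may be left out altogether. The third comes from the following fact: if $v_n$ diverges at fewer than $2\kappa$ states, then at every state
\[
\liminf v_\lambda\le\liminf v_n\le\limsup v_n\le\limsup v_\lambda .
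\]
For the means of a bounded sequence, the outer inequalities go the other way (see Bishop, Feinberg and Zhang \cite{BFZ}). In particular, in a compact game with five states, Abel convergence at a state implies Ces\`aro convergence there, while the converse, which is the elementary direction for sequences, is false.

Our lower bounds combine a one-sided form of the iteration estimate in \cite[Lemma 1.4]{Z} with the comparison argument of Sorin and Vigeral \cite{SV13}, which we adapt to $n$-stage values. Our examples are assembled from a known oscillating game \cite{Z13,R}, with devices taken from \cite[Section 4]{Z} and one new coupling.

Section \ref{sec:op} contains the basic estimate, and a Tauberian theorem for Borel state spaces. Section \ref{sec:fin} states the classification and proves that its conditions are necessary. Section \ref{sec:ex} proves that they are sufficient.

\section{Shapley operators}\label{sec:op}

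A stochastic game consists of a state space $K$ and action sets $I$ and $J$, all Borel subsets of Polish spaces, a Borel transition $q:K\times I\times J\to\Delta(K)$, and a bounded Borel payoff $g$, which Player 1 maximizes. We normalize $g$ to take values in $[0,1]$. States and past actions are observed. Let $X$ be the space of bounded Borel functions on $K$, with the supremum norm. For mixed actions $x\in\Delta(I)$ and $y\in\Delta(J)$, let $g(k,x,y)$ be the expected payoff in state $k$, and $\E^k_{x,y}(f)$ the expectation of $f\in X$ at the next state. The Shapley operator is
\[
\Psi(f)(k):=\sup_{x\in\Delta(I)}\ \inf_{y\in\Delta(J)}\big\{g(k,x,y)+\E^k_{x,y}(f)\big\}.
\]
It is convenient to write $V_0:=0$, $V_n:=nv_n$, and, for real $t>0$,
\[
w_t:=v_\lambda\quad\text{with }\lambda=(1+t)^{-1}.
\]
All games in this paper are required to satisfy the following assumption, which gathers Assumptions 2 and 3 of \cite{Z}.

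\begin{assumption}\label{ass}
The operator $\Psi$ maps $X$ to $X$. The values $v_n$ and $v_\lambda$ exist, belong to $X$, and satisfy
\begin{equation}\label{shapley}
V_{n+1}=\Psi(V_n),\qquad (t+1)w_t=\Psi(tw_t).
\end{equation}
These equations remain true when $\sup$ and $\inf$ are exchanged in the definition of $\Psi$.
\end{assumption}

\begin{theorem}\label{mixed}
Suppose that $K=K_1\cup K_2$, that $(v_n)$ converges uniformly on $K_1$, and that $(v_\lambda)$ converges uniformly on $K_2$. Then both families converge uniformly on $K$, to the same limit.
\end{theorem}

The cases $K_1=\emptyset$ and $K_2=\emptyset$ are the two implications of \cite[Theorem 2.2]{Z}. For the proof, put $\tp(f):=\sup_k f(k)$. Since $\Psi$ is monotone and commutes with the addition of constants,
\begin{equation}\label{top}
\tp\big(\Psi(f)-\Psi(f')\big)\le\tp(f-f')\qquad\text{for all }f,f'\in X .
\end{equation}
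In particular $\Psi$ is nonexpansive.

\begin{lemma}\label{basic}
Let $s,t>0$, let $f\in X$, and let $0\le\ell<n$ be integers. Then:
\begin{enumerate}[(i)]
\item $\|\Psi(sw_t)-(s+1)w_t\|\le|s-t|/t$;
\item $\|w_s-w_t\|\le|s-t|/t$;
\item with the same choice of sign on both sides,
\[
\tp\big(\pm(\Psi^\ell(f)-nw_n)\big)\le\tp\big(\pm(f-(n-\ell)w_n)\big)+\frac{\ell(\ell+1)}{2n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c=s/t$. We have $g+\E(sw_t)=c\,[g+\E(tw_t)]+(1-c)g$. Hence $\Psi(sw_t)=c\Psi(tw_t)+(1-c)h$ for some function $h$ with values in $[0,1]$. By \eqref{shapley}, $\Psi(sw_t)-(s+1)w_t=(1-c)(h-w_t)$, and $\|h-w_t\|\le1$.

(ii) By (i) and nonexpansiveness, $(s+1)\|w_s-w_t\|\le s\|w_s-w_t\|+|s-t|/t$.

(iii) For $0<m<n$ and $F\in X$, (i) and \eqref{top} give
\[
\tp\big(\pm(\Psi(F)-(m+1)w_n)\big)\le\tp\big(\pm(F-mw_n)\big)+(n-m)/n .
\]
Apply this to the successive iterates of $f$, for $m=n-\ell,\dots,n-1$.
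\end{proof}

By (ii), $\|w_t-w_n\|\le1/n$ for $t\in[n,n+1]$. In all questions of convergence, we may thus replace the family $(v_\lambda)$ by the sequence $(w_n)$. Fix $\epsilon\in(0,1)$ and put $p=p(n):=n-\lfloor\epsilon n\rfloor$. Taking $f=V_p$ in (iii), we get, as $n\to\infty$,
\begin{equation}\label{key}
\tp\big(\pm(v_n-w_n)\big)\le(1-\epsilon)\tp\big(\pm(v_p-w_n)\big)+\epsilon^2/2+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{mixed}]
Let $M:=\limsup\|v_n-w_n\|$. We have $v_p-v_n\to0$ uniformly on $K_1$, and $w_p-w_n\to0$ uniformly on $K_2$. Therefore
\[
\|v_p-w_n\|\le\max\{\|v_n-w_n\|,\|v_p-w_p\|\}+o(1)\le M+o(1).
\]
By \eqref{key}, $M\le(1-\epsilon)M+\epsilon^2/2$. Since $\epsilon$ is arbitrary, $M=0$. So on each of $K_1$ and $K_2$, both sequences converge uniformly, to the same limit.
\end{proof}

A hidden stochastic game has finitely many states, actions and public signals, and its players observe the actions but not the state. It is equivalent to a game satisfying Assumption \ref{ass} on the simplex of beliefs, where its values are equi-Lipschitz \cite[Section 3.2]{Z}. Pointwise convergence on a set of beliefs is then uniform on that set, and Theorem \ref{mixed} gives the following improvement of \cite[Proposition 3.2]{Z}.

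\begin{corollary}
In a hidden stochastic game, either there is a belief at which both $(v_n)$ and $(v_\lambda)$ diverge, or both converge uniformly to the same limit.
\end{corollary}

\section{Games with finitely many states}\label{sec:fin}

\subsection{Types of states}

From now on $K$ is finite. A game is \emph{compact} if $I$ and $J$ are compact metric spaces, and $g$ and $q$ are separately continuous in the two actions. In a compact game, the one-shot games that define $\Psi$ have a value and optimal mixed actions \cite[Chapter I]{MSZ}, and Assumption \ref{ass} holds. By dominated convergence, $g(k,x,y)$ and the mixed transition probabilities are separately continuous in $x$ and $y$.

We treat two classes at once. \emph{Class $\kappa=1$} consists of all games with finitely many states that satisfy Assumption \ref{ass}. \emph{Class $\kappa=2$} consists of the compact ones.

\begin{definition}
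A state $k$ belongs to $K_=$ if $v_n(k)$ and $v_\lambda(k)$ converge to the same limit, and to $K_{\neq}$ if they converge to distinct limits. It belongs to $K_C$ if only $v_n(k)$ converges, to $K_A$ if only $v_\lambda(k)$ converges, and to $K_\emptyset$ if neither does. The \emph{pattern} of the game is $(K_=,K_{\neq},K_C,K_A,K_\emptyset)$.
\end{definition}

\begin{theorem}\label{main}
Let $\kappa\in\{1,2\}$. A partition $(K_=,K_{\neq},K_C,K_A,K_\emptyset)$ of a nonempty finite set $K$, with possibly empty parts, is the pattern of a game of class $\kappa$ if and only if either $K_==K$, or the following three conditions hold:
\begin{enumerate}[(1)]
\item $|K_=|\ge2$;
\item $|K_\emptyset|\ge\kappa$;
\item if $K_A\cup K_{\neq}\neq\emptyset$, then $|K_\emptyset|+|K_A|\ge2\kappa$.
\end{enumerate}
For $\kappa=2$, the game can be chosen with jointly continuous payoffs and transitions, and with each state controlled by one player.
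\end{theorem}

Minimizing $|K|$ under these conditions gives the table of the introduction.

\begin{corollary}
In class $\kappa$, the least number of states of a game with $K_\emptyset\neq\emptyset$ is $\kappa+2$. It is $\kappa+3$ for $K_C\neq\emptyset$, $2\kappa+2$ for $K_A\neq\emptyset$, and $2\kappa+3$ for $K_{\neq}\neq\emptyset$.
\end{corollary}

Let $\vs:=\limsup v_n$ and $\vi:=\liminf v_n$, state by state. Let $D:=K_\emptyset\cup K_A$ be the set of states at which $(v_n)$ diverges. Condition (3) will follow from a stronger statement.

\begin{theorem}\label{reverse}
In a game of class $\kappa$ with $|D|<2\kappa$, there are accumulation points $w'$ and $w$ of $(v_\lambda)$, as $\lambda\to0$, such that $w'\le\vi\le\vs\le w$.
\end{theorem}

In the rest of this section we prove Theorem \ref{reverse} and the necessity of (1)--(3). Exchanging the players and replacing $g$ by $1-g$ preserves both classes, and changes $v_n$ and $w_t$ into $1-v_n$ and $1-w_t$. We refer to this as \emph{symmetry}.

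\subsection{The extreme states}

The next lemma is a known consequence of the theorem of Kohlberg and Neyman \cite{KN} (see also \cite{N}). We include their argument in the form that we need, where the same state serves for both families.

\begin{lemma}\label{KN}
There is a state $k^+$ such that $v_n(k^+)$, $w_t(k^+)$, $\tp(v_n)$ and $\tp(w_t)$ all converge to the same number.
\end{lemma}

\begin{proof}
Let $\rho:=\inf_f\tp(\Psi(f)-f)$. Take any $f$, and put $c=\tp(\Psi(f)-f)$. Then $V_n\le nc+2\|f\|$. If $k$ maximizes $tw_t-f$, then \eqref{top} gives $(t+1)w_t(k)-\Psi(f)(k)\le tw_t(k)-f(k)$. Thus $w_t(k)\le c$, and $w_t\le c+2\|f\|/t$. It follows that the upper limits of $\tp(v_n)$ and $\tp(w_t)$ are at most $\rho$. Since $w_t=\Psi(tw_t)-tw_t$, we also have $\tp(w_t)\ge\rho$.

Choose $t_j\to\infty$ such that a fixed state $k^+$ maximizes every $w_{t_j}$, and such that $t_j(w_{t_j}-w_{t_j}(k^+))$ converges to some $z\in[-\infty,0]^K$. The function $h(f):=\max_k(z(k)-f(k))$ is convex, with $h(0)=0$ and $h(f)\ge-f(k^+)$. If $z(k)$ is finite, then $w_{t_j}(k)\to\rho$. Subtracting $t_jw_{t_j}(k^+)$ from both sides of
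\[
(t_j+1)w_{t_j}(k)-\Psi(f)(k)\le\tp(t_jw_{t_j}-f)
\]
and passing to the limit, we obtain $h(\Psi(f))\le h(f)-\rho$. Hence $h(V_n)\le-n\rho$. By convexity,
\[
h((t+1)w_t)\le h(tw_t)-\rho\le\tfrac{t}{t+1}h((t+1)w_t)-\rho ,
\]
so $h((t+1)w_t)\le-(t+1)\rho$. Therefore $v_n(k^+)\ge\rho$ and $w_t(k^+)\ge\rho$ for all $n$ and $t$.
\end{proof}

\subsection{Comparison of accumulation points}

\begin{definition}
A pair $(u,d)\in\R^K\times\R^K$ is a \emph{limit pair} if there are $t_j\to\infty$ and $u_j\to u$ such that $d_j:=\Psi(t_ju_j)-t_ju_j$ converges to $d$.
\end{definition}

If $w$ is an accumulation point of $(w_n)$, then $(w,w)$ is a limit pair. For $(v_n)$, the vector $d$ is a limit of increments $V_{n+1}-V_n$, and need not equal $u$. We can nevertheless control one of its coordinates.

\begin{lemma}\label{record}
For each state $k$, there are limit pairs $(u,d)$ and $(u',d')$, where $u$ and $u'$ are accumulation points of $(v_n)$, such that
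\[
d(k)\ge u(k)=\vs(k)\qquad\text{and}\qquad d'(k)\le u'(k)=\vi(k).
\]
\end{lemma}

\begin{proof}
By nonexpansiveness, $\|V_{n+1}-V_n\|\le1$, and so $v_{n+1}-v_n\to0$. Let $c<\vs(k)$. The sequence $(V_n(k)-cn)_{n\ge0}$ starts at $0$ and is unbounded above. For infinitely many $n$, its term of index $n+1$ thus exceeds all earlier terms. For these $n$, we have $V_{n+1}(k)-V_n(k)>c$ and $v_{n+1}(k)>c$. Letting $c$ increase to $\vs(k)$ and extracting a subsequence gives $(u,d)$. The other pair is obtained in the same way from $cn-V_n(k)$, with $c>\vi(k)$.
\end{proof}

Compactness enters only through the next lemma. For accumulation points of $(v_\lambda)$, the argument is that of Sorin and Vigeral \cite{SV13} (see also \cite[Section 3.3]{V}).

\begin{lemma}\label{compare}
In a compact game, let $(u,d)$ and $(u',d')$ be limit pairs. If $k$ is the only maximizer of $u-u'$, then $d(k)\le d'(k)$.
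\end{lemma}

\begin{proof}
Put $L_{x,y}(f):=\E^k_{x,y}(f)-f(k)$. This is linear in $f$, and nonpositive when $k$ maximizes $f$. Let $(t_j,u_j,d_j)$ and $(t'_j,u'_j,d'_j)$ be sequences defining the two pairs. Let $x_j$ be optimal for Player 1 in the one-shot game $\Psi(t_ju_j)(k)$, and let $y_j$ be optimal for Player 2 in $\Psi(t'_ju'_j)(k)$. We may assume that $x_j\to x$ and $y_j\to y$. For all mixed actions $x'$ and $y'$,
\begin{equation}\label{opt}
d_j(k)\le g(k,x_j,y')+t_jL_{x_j,y'}(u_j),\qquad
d'_j(k)\ge g(k,x',y_j)+t'_jL_{x',y_j}(u'_j).
\end{equation}
Dividing by $t_j$ and $t'_j$ and letting $j\to\infty$, we get $L_{x,y'}(u)\ge0$ for all $y'$, and $L_{x',y}(u')\le0$ for all $x'$.

For large $j$, the state $k$ maximizes both $u_j-u'$ and $u-u'_j$. Hence
\[
L_{x_j,y}(u_j)\le L_{x_j,y}(u')\le0\qquad\text{and}\qquad L_{x,y_j}(u'_j)\ge L_{x,y_j}(u)\ge0 .
\]
With $y'=y$ and $x'=x$, \eqref{opt} now gives $d_j(k)\le g(k,x_j,y)$ and $d'_j(k)\ge g(k,x,y_j)$. In the limit, $d(k)\le g(k,x,y)\le d'(k)$.
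\end{proof}

We now find two sets of at least $\kappa$ states in $D$. On the first, an accumulation point of $(v_n)$ equals $\vs$. On the second, it is strictly below $\vs$.

\begin{lemma}\label{twin}
In a game of class $\kappa$ with $D\neq\emptyset$, some accumulation point of $(v_n)$ coincides with $\vs$ on at least $\kappa$ states of $D$.
\end{lemma}

\begin{proof}
Let $k$ maximize $\vs-\vi$, and let $\delta>0$ be the maximum. Take the two pairs of Lemma \ref{record}. For $\kappa=1$, the point $u$ and the state $k$ suffice. Let $\kappa=2$. We have $u-u'\le\vs-\vi\le\delta$, with equalities at $k$, and $d(k)>d'(k)$. By Lemma \ref{compare}, $u-u'$ has another maximizer $k'$. Both inequalities are equalities at $k'$, so $k'\in D$ and $u(k')=\vs(k')$.
\end{proof}

\begin{proposition}\label{peak}
In a game of class $\kappa$, let $(u,w)$ be an accumulation point of the sequence $(v_n,w_n)$. Assume that $\mu:=\tp(\vs-w)>0$, and let $Z$ be the set of maximizers of $\vs-w$. Then:
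\begin{enumerate}[(i)]
\item $\tp(u-w)<\mu$; in particular, $u<\vs$ on $Z$, and $Z\subset D$;
\item $|Z|\ge\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Pass to the limit in \eqref{key} along a subsequence converging to $(u,w)$. Since $v_p\le\vs+o(1)$, we get $\tp(u-w)\le(1-\epsilon)\mu+\epsilon^2/2$. This is less than $\mu$ for small $\epsilon$.

(ii) Only $\kappa=2$ needs a proof. Suppose that $Z=\{k\}$. By Lemma \ref{record}, there is a limit pair $(\hat u,d)$ with $\hat u\le\vs$ and $d(k)\ge\hat u(k)=\vs(k)$. Then $k$ is the only maximizer of $\hat u-w$. Lemma \ref{compare}, applied to $(\hat u,d)$ and $(w,w)$, gives $\vs(k)\le w(k)$. This contradicts $\mu>0$.
\end{proof}

\subsection{Necessity of the three conditions}

\begin{proof}[Proof of Theorem \ref{reverse}]
Let $u$ be the point given by Lemma \ref{twin}, or $u=\lim v_n$ if $D=\emptyset$. Choose $w$ such that $(u,w)$ is an accumulation point of $(v_n,w_n)$. Suppose that $\tp(\vs-w)>0$. By Proposition \ref{peak}, $u<\vs$ on at least $\kappa$ states of $D$. Then $D\ne\emptyset$, and $u=\vs$ on at least $\kappa$ other states of $D$. This contradicts $|D|<2\kappa$. Hence $\vs\le w$, and $w'$ is obtained by symmetry.
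\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Consider a game of class $\kappa$ with $K_=\neq K$.

(1) Lemma \ref{KN} and symmetry give states $k^+$ and $k^-$ in $K_=$, whose limits are those of the largest and of the smallest coordinate of the values. If the two limits were equal, every state would be in $K_=$. Thus $k^+\neq k^-$.

(2) If $v_n-w_n\to0$, then $K\setminus K_==K_\emptyset=D$, and Lemma \ref{twin} gives $|K_\emptyset|\ge\kappa$. Otherwise, by symmetry, we may assume that $M:=\limsup\tp(v_n-w_n)>0$. Choose an accumulation point $(u,w)$ of $(v_n,w_n)$ with $\tp(u-w)=M$. In the notation of Proposition \ref{peak}, $\mu\ge M>0$. Hence $\mu>M$, $Z\subset D$ and $|Z|\ge\kappa$. If $w_n(k)$ converged for some $k\in Z$, we would have
\[
\mu=\vs(k)-w(k)=\limsup\big(v_n(k)-w_n(k)\big)\le M ,
\]
which is false. So $Z\subset K_\emptyset$.

(3) If $|D|<2\kappa$, then by Theorem \ref{reverse}, every state at which $(v_\lambda)$ converges is in $K_=$. Thus $K_A\cup K_{\neq}=\emptyset$.
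\end{proof}

\section{The examples}\label{sec:ex}

This section completes the proof of Theorem \ref{main} by realizing every admissible pattern.

We first describe the idea. The building block has $\kappa$ states, and its discounted value oscillates around $1/2$. For $\kappa=2$ it is, up to the choice of the action sets, Renault's version \cite{R} of the compact game in \cite[Section 4]{Z13}. We borrow three devices from \cite[Section 4]{Z}. Player 1 may wait with payoff $1/2$, which in the $n$-stage game lets him choose a favorable number of remaining stages. Two blocks oscillate in opposite phases. Finally, Player 2 may opt for a constant.

In \cite{Z}, the waiting and the choice between the blocks take place in additional states. To meet the lower bounds, we place them inside the blocks: Player 2 may leave the second block for the first one in the course of play. This removes the oscillation of the discounted value in the second block. The point to prove is that Player 1 nevertheless keeps an advantage there in the $n$-stage game.

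The action sets below depend on the state. One returns to the model of Section \ref{sec:op} by taking their product over the states.

\step{1}{The block.}

Let $S_1:=\{4^{-j}:j\ge1\}$ and $S_2:=\{2\cdot4^{-j}:j\ge1\}$. Throughout, $(S,T)$ is either $(S_1,S_2)$ or $(S_2,S_1)$. Put
\[
\varphi_S(t):=\max_{\alpha\in S}\frac{t\alpha}{1+t\alpha^2},\qquad
r_{S,T}(t):=\frac{\varphi_S(t)}{\varphi_S(t)+\varphi_T(t)},\qquad r:=r_{S_1,S_2}.
\]
The first fraction equals $\sqrt t/(s+s^{-1})$, where $s=\alpha\sqrt t$. For $t\ge4$, some $\alpha\in S$ has $s\in[1/2,2]$, so $\frac25\sqrt t\le\varphi_S(t)\le\frac12\sqrt t$. At $t=16^j$ with $j\ge1$, the upper bound is attained by $S_1$ and the lower bound by $S_2$. At $t=4\cdot16^j$, the roles are exchanged. Thus
\begin{equation}\label{osc}
r(16^j)=5/9,\qquad r(4\cdot16^j)=4/9,\qquad r_{S_2,S_1}=1-r .
\end{equation}

Let $0^*$ and $1^*$ be absorbing states, with payoffs $0$ and $1$. The \emph{plain block} is defined as follows.
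\begin{itemize}
\item For $\kappa=2$, it has two states $k_0$ and $k_1$. In $k_0$, the payoff is $0$ and Player 1 chooses $\alpha\in S\cup\{0\}$. The play moves to $k_1$ with probability $\alpha$, and to $0^*$ with probability $\alpha^2$. In $k_1$, the payoff is $1$ and Player 2 chooses $\beta\in T\cup\{0\}$. The play moves to $k_0$ with probability $\beta$, and to $1^*$ with probability $\beta^2$.
\item For $\kappa=1$, it has one state $k_0=k_1$. The players simultaneously choose $\alpha\in S$ and $\beta\in T$, and the payoff is $\alpha/(\alpha+\beta)$. The play moves to $0^*$ with probability $\alpha^2\beta/(\alpha+\beta)$, and to $1^*$ with probability $\alpha\beta^2/(\alpha+\beta)$.
\end{itemize}
With the remaining probability, the state does not change. Denote by $\Psi_0$ and $w^0_t$ the operator and the discounted value of this game on $\{k_0,k_1,0^*,1^*\}$.

Let $c\in[1/2,1]$, and let $e$ be a state outside the block, from which the block cannot be reached. The block $\mathcal B(S,T,c,e)$ has two more actions. In $k_0$, Player 1 may \emph{wait}: the payoff is $c$ and the state does not change. In $k_1$, Player 2 may \emph{exit}: the payoff is $1$ and the next state is $e$. For $\kappa=1$, waiting overrides every action of Player 2, and exiting overrides every other action of Player 1.

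For $\kappa=2$, the action sets are compact, the payoffs and transitions are continuous, and
\begin{equation}\label{op2}
\Psi(f)(k_0)=\max\{c+f(k_0),\Psi_0(f)(k_0)\},\qquad
\Psi(f)(k_1)=\min\{1+f(e),\Psi_0(f)(k_1)\}.
\end{equation}

For $\kappa=1$, we must check that the one-shot games have a value. Put $\delta_0=f(0^*)-f(k_0)$ and $\delta_1=f(1^*)-f(k_0)$, and let $\gamma\in\R$. In the game $\Psi_0(f)(k_0)$, the payoff of $(\alpha,\beta)$ exceeds $f(k_0)+\gamma$ by
\begin{equation}\label{sep}
\frac{\alpha\beta}{\alpha+\beta}\Big[\Big(\alpha\delta_0-\frac\gamma\alpha\Big)+\Big(\beta\delta_1+\frac{1-\gamma}\beta\Big)\Big].
\end{equation}
If $0<\gamma<1$, the first term in the bracket attains its maximum on $S$, and the second attains its minimum on $T$. According to the sign of the sum of these extrema, one of the players guarantees $f(k_0)+\gamma$ with a pure action. If $\gamma<0$, the first term is unbounded above and the second is bounded below, so Player 1 guarantees this amount. If $\gamma>1$, Player 2 does, for the same reason. Hence the game has a value in pure actions. This remains true with the two additional actions, and
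\begin{equation}\label{op1}
\Psi(f)(k_0)=\max\big\{c+f(k_0),\ \min\{1+f(e),\Psi_0(f)(k_0)\}\big\}.
\end{equation}
In all games below, each one-shot game thus has a value in pure actions. Playing nearly optimal actions at each stage shows, as usual, that Assumption \ref{ass} holds.

\step{2}{The values of a block.}

\begin{proposition}\label{disc}
As $t\to\infty$, we have $w^0_t(k_i)=r_{S,T}(t)+o(1)$ for $i=0,1$. In $\mathcal B(S,T,c,e)$,
\[
w_t(k_0)=\max\big\{c,\ \min\{r_{S,T}(t),w_t(e)\}\big\}+o(1),
\]
and, when $\kappa=2$, $w_t(k_1)=\min\{w_t(k_0),w_t(e)\}+o(1)$.
\end{proposition}

\begin{proof}
Put $\xi_i=w_t(k_i)$ and $\eta=(1+tw_t(e))/(1+t)=w_t(e)+o(1)$. We treat $\mathcal B(S,T,c,e)$. For the plain block, omit the terms that contain $c$ or $\eta$.

Let $\kappa=2$. Equations \eqref{shapley} and \eqref{op2} read
\begin{align*}
0&=\max\Big\{c-\xi_0,\ \max_\alpha\big[t\alpha\xi_1-(1+t\alpha+t\alpha^2)\xi_0\big]\Big\},\\
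0&=\min\Big\{(1+t)(\eta-\xi_1),\ \min_\beta\big[(1+t\beta+t\beta^2)(1-\xi_1)-t\beta(1-\xi_0)\big]\Big\}.
\end{align*}
The extrema are attained, so each term may be divided by its own positive factor. With $\sigma=\varphi_S/(1+\varphi_S)$ and $\tau=\varphi_T/(1+\varphi_T)$, this gives
\[
\xi_0=\max\{c,\sigma\xi_1\},\qquad \xi_1=\min\{\eta,\ 1-\tau+\tau\xi_0\}.
\]
Substituting, we get $0=\max\{c-\xi_0,\min\{\sigma\eta-\xi_0,(1-\sigma\tau)(\zeta-\xi_0)\}\}$, where
\[
\zeta=\frac{\sigma(1-\tau)}{1-\sigma\tau}=\frac{\varphi_S}{1+\varphi_S+\varphi_T}=r_{S,T}(t)+o(1).
\]
Hence $\xi_0=\max\{c,\min\{\sigma\eta,\zeta\}\}$. Since $\sigma$ and $\tau$ tend to $1$, both formulas follow.

Let $\kappa=1$. By \eqref{shapley}, \eqref{sep} and \eqref{op1}, $\xi_0$ solves
\[
0=\max\big\{c-\xi,\ \min\{(1+t)(\eta-\xi),H(\xi)\}\big\},
\]
where $H(\xi)$ is the value of the game with payoff
\[
\frac{\alpha\beta}{\alpha+\beta}\big[(1-\xi)(\beta^{-1}+t\beta)-\xi(\alpha^{-1}+t\alpha)\big].
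\]
The solution is unique, because the discounted equation is the fixed point equation of a contraction. The minima of $\alpha^{-1}+t\alpha$ and $\beta^{-1}+t\beta$ are $t/\varphi_S$ and $t/\varphi_T$. Playing the minimizers shows that $H\ge0$ on $[0,r_{S,T}(t)]$ and $H\le0$ on $[r_{S,T}(t),1]$. Therefore $\max\{c,\min\{\eta,r_{S,T}(t)\}\}$ is the solution.
\end{proof}

\begin{proposition}\label{gain}
Let $0<\epsilon\le1/18$. Assume that $v_m(e)\ge1/2$ for all $m$, and that $v_m(e)\ge1/2+2\epsilon$ for all large $m$. Then in $\mathcal B(S,T,c,e)$, we have $v_m(k_0)\ge1/2$ for all $m$, and
\[
\liminf_{m\to\infty}v_m(k_0)\ge\frac12+\frac{\epsilon}{576}.
\]
\end{proposition}

\begin{proof}
Because Player 1 can wait, the sequence $V_m(k_0)-m/2$ is nondecreasing, hence nonnegative. By induction, $V_m(k_1)\ge m/2$ as well: for $\kappa=2$, the payoff in $k_1$ is $1$, and the next state lies in $\{k_0,k_1,1^*,e\}$.

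Let $n$ be a large integer with $r_{S,T}(n)=5/9$, and put $\ell=\lfloor\epsilon n\rfloor$ and $p=n-\ell$. Define $f$ by $f(k_0)=f(k_1)=p/2$, $f(0^*)=0$ and $f(1^*)=p$. We claim that
\begin{equation}\label{sub}
\Psi_0^i(f)\le V_{p+i}\quad\text{on }\{k_0,k_1,0^*,1^*\},\qquad 0\le i\le\ell .
\end{equation}
This holds for $i=0$. Since Player 2 can choose $\beta$ arbitrarily small, $\Psi_0(f)\le f+1$, and so $\Psi_0^i(f)\le f+i$. Suppose that \eqref{sub} holds for some $i<\ell$. Then $\Psi_0^{i+1}(f)\le\Psi_0(V_{p+i})$. Moreover $i\le\epsilon n\le2\epsilon p$, so that
\[
\Psi_0^{i+1}(f)(k_1)\le p/2+i+1\le1+V_{p+i}(e).
\]
By \eqref{op2} or \eqref{op1}, these two inequalities give \eqref{sub} for $i+1$.

Now apply Lemma \ref{basic} (iii) to the plain block. The function $pw^0_n-f$ vanishes on the absorbing states, and equals $p/18+o(n)$ on $k_0$ and $k_1$, by Proposition \ref{disc}. Hence
\[
5n/9-\Psi_0^\ell(f)(k_0)\le p/18+\epsilon^2n/2+o(n).
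\]
Together with \eqref{sub}, this yields
\[
V_n(k_0)-n/2\ge(\epsilon/18-\epsilon^2/2)\,n-o(n)\ge\epsilon n/36-o(n).
\]
By \eqref{osc}, for large $m$ the interval $(m/16,m]$ contains such an $n$. Since $V_m(k_0)-m/2$ is nondecreasing, the result follows.
\end{proof}

\step{3}{Four basic games.}

The game $\Gamma^1$ consists of $0^*$, $1^*$ and the block $\mathcal B(S_1,S_2,1/2,1^*)$, whose states we call $a_0$ and $a_1$. Put $\theta:=1/2+10^{-8}$. The other games are obtained by adding to $\Gamma^1$ a block $\mathcal B(S_2,S_1,c,e)$, with states $b_0$ and $b_1$:
\begin{itemize}
\item in $\Gamma^2$, $c=1/2$ and $e=1^*$;
\item in $\Gamma^3$, $c=1/2$ and $e=a_0$;
\item in $\Gamma^4$, which is used only for $\kappa=2$, $c\in(1/2,\theta)$ and $e=a_0$.
\end{itemize}
Proposition \ref{gain}, with $\epsilon=1/18$, gives $\vi(a_0)\ge1/2+1/10368$. It therefore applies to the second block with $\epsilon=1/21000$. In all these games,
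\begin{equation}\label{theta}
\vi(a_0)>\theta\qquad\text{and, when $b_0$ is present,}\qquad\vi(b_0)>\theta .
\end{equation}

\begin{proposition}\label{four}
In each game, $K_==\{0^*,1^*\}$. In $\Gamma^1$ and $\Gamma^2$, all other states are in $K_\emptyset$. In $\Gamma^3$, we have $K_\emptyset=\{a_0,a_1\}$ and $K_A=\{b_0,b_1\}$. In $\Gamma^4$, we have $K_\emptyset=\{a_0,a_1,b_1\}$ and $K_A=\{b_0\}$. In both $\Gamma^3$ and $\Gamma^4$, $w_t(b_0)\to c$.
\end{proposition}

\begin{proof}
By Proposition \ref{disc},
\begin{equation}\label{wa}
w_t(a_i)=\max\{1/2,r(t)\}+o(1),
\end{equation}
which diverges by \eqref{osc}. The game $\Gamma^1$ has only $\kappa$ nonabsorbing states. By the necessity of condition (2), they all belong to $K_\emptyset$. Their values are the same in the other three games. In $\Gamma^2$, we have $w_t(b_i)=\max\{1/2,1-r(t)\}+o(1)$, and the same argument applies to the second block alone.

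In $\Gamma^3$ and $\Gamma^4$, note that $\min\{1-r,\max\{1/2,r\}\}\le1/2$. Proposition \ref{disc} thus gives $w_t(b_0)\to c$, and for $\kappa=2$,
\[
w_t(b_1)=\min\big\{c,\max\{1/2,r(t)\}\big\}+o(1).
\]
This converges if $c=1/2$, and diverges if $c>1/2$. By \eqref{theta}, $\vs(b_0)>\lim w_t(b_0)$. Theorem \ref{reverse} then forces $|D|\ge2\kappa$. So $(v_n)$ diverges at each of the $2\kappa$ nonabsorbing states.
\end{proof}

\step{4}{Additional states and end of the proof.}

We now add states with payoff $0$, which are left after one stage and cannot be reached from any other state. They do not affect the values of the existing states.

A \emph{copy} of a state $k$ leads to $k$ with probability one. It has the same type as $k$.

Let $U$ be a nonempty subset of $\{a_0,b_0\}$. In the state $\omega_U$, Player 2 chooses either a state of $U$, or a lottery that gives $1^*$ with probability $\theta$ and $0^*$ otherwise. By \eqref{theta},
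\[
v_n(\omega_U)\to\theta,\qquad\text{whereas}\qquad w_t(\omega_U)=\min\Big\{\theta,\min_{k\in U}w_t(k)\Big\}+o(1).
\]
By \eqref{wa} and \eqref{osc}, the state $\omega_{\{a_0\}}$ is in $K_C$ in each of the four games. In $\Gamma^2$, the state $\omega_{\{a_0,b_0\}}$ is in $K_{\neq}$, because its discounted value tends to $1/2$. In $\Gamma^3$ and $\Gamma^4$, the state $\omega_{\{b_0\}}$ is in $K_{\neq}$, because its discounted value tends to $c<\theta$.

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
The pattern $K_==K$ is realized by a constant payoff. Consider a partition that satisfies (1)--(3), and select a basic game according to the following table.
\begin{center}
\begin{tabular}{l|c|c}
prescribed partition & game & $(|K_\emptyset|,|K_A|)$ in that game\\ \hline
$K_A=\emptyset$ and $K_{\neq}=\emptyset$ & $\Gamma^1$ & $(\kappa,0)$\\
$K_A=\emptyset$ and $K_{\neq}\neq\emptyset$ & $\Gamma^2$ & $(2\kappa,0)$\\
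$|K_A|\ge\kappa$ & $\Gamma^3$ & $(\kappa,\kappa)$\\
$|K_A|=1$ and $\kappa=2$ & $\Gamma^4$ & $(3,1)$
\end{tabular}
\end{center}
These cases are exhaustive. By (1)--(3) and Proposition \ref{four}, the selected game has at most the prescribed number of states of each type. Complete $K_=$, $K_\emptyset$ and $K_A$ with copies, and fill $K_C$ and $K_{\neq}$ with states $\omega_U$. For $\kappa=2$, the resulting game has compact action sets and jointly continuous payoffs and transitions, and each state is controlled by one player.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,thick,st/.style={draw,circle,minimum size=8mm}]
\node[st] (o) at (0,0) {$\omega$};
\node[st] (b0) at (2.8,0) {$b_0$};
\node[st] (b1) at (5.4,0) {$b_1$};
\node[st] (a0) at (8.2,0) {$a_0$};
\node[st] (a1) at (10.8,0) {$a_1$};
\node (l) at (0,-1.8) {$\theta\cdot1^*+(1-\theta)\cdot0^*$};
\node (p0) at (2.8,-1.8) {$0^*$};
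\node (p1) at (5.4,-1.8) {$1^*$};
\node (q0) at (8.2,-1.8) {$0^*$};
\node (q1) at (10.8,-1.8) {$1^*$};
\draw[->] (o) -- (b0);
\draw[->] (o) -- (l);
\draw[->] (b0) to[bend left=20] node[above] {$\alpha$} (b1);
\draw[->] (b1) to[bend left=20] node[below] {$\beta$} (b0);
\draw[->] (a0) to[bend left=20] node[above] {$\alpha$} (a1);
\draw[->] (a1) to[bend left=20] node[below] {$\beta$} (a0);
\draw[->] (b1) -- node[above] {exit} (a0);
\draw[->] (b0) -- node[left] {$\alpha^2$} (p0);
\draw[->] (b1) -- node[right] {$\beta^2$} (p1);
\draw[->] (a0) -- node[left] {$\alpha^2$} (q0);
\draw[->] (a1) -- node[right] {$\beta^2$} (q1);
\path[->] (b0) edge[loop above] node {wait} (b0);
\path[->] (a0) edge[loop above] node {wait} (a0);
\end{tikzpicture}
\caption{A compact game with seven states, in which $v_\lambda(\omega)\to1/2$ and $v_n(\omega)\to\theta$. The exit from $a_1$ to $1^*$, which is useless to Player 2, is not drawn.}\label{fig}
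\end{figure}

\begin{remark}
For $\kappa=2$, the three smallest counterexamples are $\Gamma^1$ with $\omega_{\{a_0\}}$ (five states), $\Gamma^3$ (six states), and $\Gamma^3$ with $\omega=\omega_{\{b_0\}}$ (seven states, Figure \ref{fig}). We have not tried to maximize the gap $\theta-1/2$. The lower bounds count observed states. They do not apply to the underlying states of a hidden stochastic game, whose space of beliefs is infinite.
\end{remark}

\end{document}
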